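\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\W}{\mathcal{W}_2}
\title{How many correlations are needed to estimate\\ a Gaussian expectation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a centered $d$-dimensional Gaussian vector with unit variances and correlation matrix $V$, and let $h$ be a known $1$-Lipschitz function. A Markov chain method due to Kahal\'e estimates the expectation of $h(X)$ with root mean square error $\epsilon\sqrt d$ by reading $O(d^2/\epsilon^2)$ entries of $V$. We show that, for each sufficiently small fixed $\epsilon$, this count can be lowered by a factor of order $\ln d$ and by no more: in the worst case over $h$ and $V$, $\Theta(d^2/\ln d)$ adaptively chosen entries are necessary and sufficient. For $\epsilon\le1/\ln d$, the required number lies between $d^2\ln^2(1/\epsilon)/\ln d$ and $d^2\ln^{12}(1/\epsilon)/\ln d$, up to constant factors and a cap at $d^2$. The lower bounds hold for all randomized algorithms. The upper bounds count entries only, and allow unlimited computation. We also show that, for small fixed $\epsilon$, the logarithm cannot be saved by reading whole columns, or when the task is to simulate $X$.
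\end{abstract}

\section{Introduction}
In spatial statistics and in kernel methods, a large correlation matrix $V$ is often available only through a routine that returns one entry at a time. This paper studies how many calls to such a routine are needed to estimate
\[
m(V)=\E(h(X)),\qquad X\sim N(0,V),
\]
where $h$ is a given $1$-Lipschitz function on $\mathbb R^d$. Since $|m(V)-h(0)|\le\sqrt d$, the natural unit for the error is $\sqrt d$.

Monte Carlo simulation based on a Cholesky factorization reads the whole matrix. \citet{K19} avoids the factorization with a Markov chain that reads one random column per step, and proves that the average of $h$ over $n$ steps has mean square error at most $18d^2/n$. A root mean square error of $\epsilon\sqrt d$ is thus obtained with $O(d^2/\epsilon^2)$ reads. He remarks that no earlier method known to him has a comparable tradeoff for general $V$ when $n=\Theta(d)$, and shows by an example that the analysis of his estimator is tight in this regime. That example has $V=I$, and does not restrict what other estimators can achieve.

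We determine how far the number of reads can be reduced. An \emph{algorithm} knows $d$, $h$ and $\epsilon$. It may use random numbers, choose each entry in the light of the previous answers, and perform any amount of computation. Let $Q(d,\epsilon)$ be the least $q$ such that, for every $1$-Lipschitz $h$, some algorithm reads at most $q$ entries and returns $\hat m$ with
\[
\E\big((\hat m-m(V))^2\big)\le\epsilon^2d
\]
for every $d\times d$ correlation matrix $V$. We prove that there are positive absolute constants $c$, $C$ and $\epsilon_0$ such that, for all large $d$ and all $\epsilon\in(0,\epsilon_0]$,
\begin{equation}\label{eq:main}
c\,\frac{d^2}{\ln d}\min\Big(\ln^2\frac1\epsilon,\ \ln d\Big)\le Q(d,\epsilon)\le C\,\frac{d^2}{\ln d}\min\Big(\frac1{\epsilon^2}\ln\frac1\epsilon,\ \ln^{12}\frac{\ln d}{\epsilon}\Big).
\end{equation}
In particular, $Q(d,\epsilon)=\Theta(d^2/\ln d)$ for fixed $\epsilon\le\epsilon_0$. A vanishing fraction of the matrix suffices for every Lipschitz function as long as $\ln(1/\epsilon)=o((\ln d)^{1/12})$, while a constant fraction is needed once $\ln(1/\epsilon)\ge\sqrt{\ln d}$. The upper bounds assume nothing on the rank, sparsity or conditioning of $V$. They show that the lower bound cannot be substantially raised, but they do not yield fast algorithms.

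Section~\ref{se:notation} explains where the logarithm comes from and collects some inequalities. Section~\ref{se:lower} proves the lower bound in~\eqref{eq:main}, using matrices with at most one non-zero off-diagonal entry per row. Section~\ref{se:tight} gives the matching upper bound for fixed $\epsilon$, and Section~\ref{se:high} gives the upper bound that is polylogarithmic in $1/\epsilon$. Section~\ref{se:examples} shows that, at a small fixed accuracy, Kahal\'e's method reads an optimal number of entries, up to a constant, both among column-based estimators and among all simulation methods. A closing section lists open questions.

Gaussian simulation is surveyed by \citet{VDC22}, and further estimators of Gaussian expectations are given in \citet{K22,K23}. The query lower bounds of \citet{CDLLN23} and \citet{ZS26} for Gaussian distributions concern simulation, and count products with the precision matrix. \citet{L26} derives a lower bound for simulation from the capacity of the channel that maps a covariance matrix to one sample, a quantity that is central here too. Entry queries have been used to learn structured graphical models \citep{LTVZ21} and low-rank approximations \citep{MW17}. Closest to our lower bound is that of \citet{BEMT26}, who hide a random matching in a correlation matrix to show that estimating its Frobenius norm with relative error $\epsilon$ takes $\Omega(\min(d/\epsilon^2,d^2))$ entries. We combine hidden matchings with the use of a random set as a hard property, as in \citet{GGR98}. We know of no earlier nearly quadratic lower bound, or $o(d^2)$ upper bound, on $Q(d,\epsilon)$ for fixed $\epsilon$. Our upper bounds use Stein kernels \citep{LNP15} and the telescoping argument behind the pinning lemma \citep{M08,RT12}. Other borrowed ideas are credited where they are used. Four lemmas are proved in the appendix.

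\section{Motivation, notation and basic inequalities}\label{se:notation}
The order $d^2/\ln d$ can be guessed as follows. At a fixed accuracy, a Lipschitz function cannot distinguish $X$ from a slightly noisy copy of $X$, and such a copy carries $O(d)$ units of information on $V$. On the other hand, finding a single non-zero entry hidden in a row takes about $d$ reads, and its position is worth $\ln d$ units. About $d^2/\ln d$ reads are therefore as informative as one sample. The proofs do not rely on this heuristic.

Throughout the paper, $d$ exceeds a sufficiently large absolute constant, $h$ is $1$-Lipschitz, and the constants in $O(\cdot)$ are absolute. We have not tried to optimize any constant. We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_*$ for the nuclear norm, so that $\|A\|_*\le\sqrt d\,\|A\|$ for a $d\times d$ matrix. Entropy and mutual information, with natural logarithms, are denoted by $H$ and $\MI$, and the quadratic Wasserstein distance by $\W$. The entry of $V$ at position $p\in\{1,\dots,d\}^2$ is $V_p$. The definition of $m(V)$ extends to all positive semi-definite matrices.

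A \emph{prior} is a finitely supported distribution on positive semi-definite matrices with diagonal entries at most $1$. The \emph{risk} of an algorithm is its mean square error when $V$ is drawn from the prior. A \emph{summary} is any random variable defined jointly with $V$. An example is the integer $B$ nearest to $m(V)$. It takes at most $2\sqrt d+2$ values, and so $H(B)\le\ln d$. For $t>0$, a \emph{$t$-sample} is a vector with distribution $N(0,V+tI)$ given $V$. Samples are drawn afresh: given $V$, they are independent of each other and of the summaries already defined. If $Y$ consists of $n$ $t$-samples, the capacity formula for the Gaussian channel gives
\begin{equation}\label{eq:capacity}
\MI(Y;V)\le\frac{nd}2\ln\Big(1+\frac1t\Big).
\end{equation}
If $S\subseteq\cN$ are random subsets of a finite set, and $\cN$ is a function of a random variable $W$, then
\begin{equation}\label{eq:subset}
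H(S\mid W)\le\ln(1/z)\,\E|S|+z\,\E|\cN|,\qquad 0<z\le1.
\end{equation}
This is Gibbs' inequality for the distribution $z^{|S|}(1+z)^{-|\cN|}$ on the subsets of $\cN$.

The first lemma says that a Gaussian mixture is nearly Gaussian if a sample barely changes the conditional mean of $V$. It combines the Stein kernel $\E(V\mid Y)$ with a comparison between the Wasserstein and Zolotarev distances due to \citet{BB25}. A direct proof is in the appendix.

\begin{lemma}\label{le:stein}
In any dimension, let $V$ be a random positive semi-definite matrix with finitely many values, let $Y\sim N(0,V)$ given $V$, and let $\nu$ be the distribution of $Y$. For any positive semi-definite $\Sigma$,
\[
\W(\nu,N(0,\Sigma))^2\le2\,\E\|\E(V\mid Y)-\Sigma\|_*.
\]
\end{lemma}

\begin{lemma}\label{le:plugin}
Let $U$ and $U^+$ be summaries such that $U^+$ determines $U$ and $B$, and let $Y$ be a $t$-sample. The estimate $m(\E(V\mid U)+tI)$ has risk at most
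\[
3+3td+6\,\E\|\E(V\mid U^+,Y)-\E(V\mid U)\|_*.
\]
\end{lemma}
\begin{proof}
As $U^+$ determines $B$, the number $m(V)$ is within $1$ of $\E(m(V)\mid U^+)$. The latter is within $\sqrt{td}$ of $\E(h(Y)\mid U^+)$. By Lemma~\ref{le:stein}, applied to $V+tI$ conditionally on $U^+$, the mean square difference between $\E(h(Y)\mid U^+)$ and the estimate is at most $2\,\E\|\E(V\mid U^+,Y)-\E(V\mid U)\|_*$. Now use $(a+b+c)^2\le3(a^2+b^2+c^2)$.
\end{proof}

The next lemma produces the logarithm in both upper bounds, where it is used with $a$ of order $\ln d$.

\begin{lemma}\label{le:DV}
Let $G$ and $\Delta$ be bounded random vectors with $\E(\Delta)=0$. Assume that $|\langle g,y\rangle|\le2$ for every value $g$ of $G$ and every value $y$ of $\Delta$. For $a>0$,
\[
a\,\E\langle G,\Delta\rangle\le\MI(G;\Delta)+\frac{e^{2a}-1-2a}4\,\E\|G\|^2\,\E\|\Delta\|^2.
\]
\end{lemma}
\begin{proof}
Let $\Delta'$ be a copy of $\Delta$ independent of $G$. By the Donsker--Varadhan inequality, the left-hand side is at most $\MI(G;\Delta)+\ln\E(e^{a\langle G,\Delta'\rangle})$. For $|z|\le2$, we have $e^{az}\le1+az+z^2(e^{2a}-1-2a)/4$. The lemma follows since $\langle G,\Delta'\rangle$ is centered and has second moment at most $\E\|G\|^2\,\E\|\Delta\|^2$.
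\end{proof}

Finally, upper bounds only need to be proved for a known prior.

\begin{lemma}\label{le:minimax}
Assume that, for every prior on correlation matrices, some algorithm reads at most $q$ entries and has risk at most $r$. Then some algorithm reads at most $q$ entries and has mean square error at most $2r+12$ on every correlation matrix.
\end{lemma}

\section{Lower bound on the mean square error}\label{se:lower}
Let $\Omega$ be a family of correlation matrices with entries in $\{-1,0,1\}$. A \emph{cylinder} is the set of members of $\Omega$ that take prescribed values at prescribed positions. A deterministic algorithm partitions $\Omega$ into cylinders, according to the answers that it receives. We call them its \emph{leaves}. The following lemma constructs a hard function whenever a sample narrows down $V$ more than a leaf does. We denote the range of $V'$ by $\im V'$.

\begin{lemma}\label{le:label}
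Let $\beta>0$, $u\ge8\ln d$ and $\delta\ge1/d$. Assume that, for every $V\in\Omega$ and $X\sim N(0,V)$,
\begin{equation}\label{eq:separated}
\sum_{V'\in\Omega}\E\big(\exp(-\beta\,\dist(X,\im V')^2)\big)\le e^{u/8}.
\end{equation}
There are a $1$-Lipschitz function $h$ and a prior on $\Omega$ with the following property. Every deterministic algorithm whose leaves of size at least $e^u$ cover at least $\delta|\Omega|$ matrices has risk at least $\delta u/(2^{12}\beta)$.
\end{lemma}
\begin{proof}
We can assume that $|\Omega|\ge e^u$. Put each member of $\Omega$ in a set $\Omega_0$ independently with probability $\pi=e^{-u/2}$, and let
\[
h(x)=\min_{V'\in\Omega_0}\dist(x,\im V'),\qquad r=\sqrt{u/(8\beta)}.
\]
Then $m(V)=0$ for $V\in\Omega_0$. For fixed $V\in\Omega$, by~\eqref{eq:separated}, the probability over $\Omega_0$ and $X$ that $h(X)\le r$ is at most $\pi e^{\beta r^2}e^{u/8}=e^{-u/4}\le d^{-2}$. If $m(V)<r/2$, then $h(X)\le r$ with probability at least $1/2$. Hence, by Markov's inequality, each of the following holds with probability at least $3/4$:
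\begin{enumerate}
\item[(a)] $m(V)<r/2$ for at most $8d^{-2}|\Omega|\le\delta|\Omega|/4$ members of $\Omega$;
\item[(b)] $|\Omega_0|\le4\pi|\Omega|$.
\end{enumerate}
There are at most $4^{d^2}$ cylinders, and $\pi e^u\ge d^4$. By the Chernoff bound, with probability at least $1-4^{d^2}e^{-d^4/8}$,
\begin{enumerate}
\item[(c)] $|\mathcal C\cap\Omega_0|\ge\pi|\mathcal C|/2$ for every cylinder $\mathcal C$ of size at least $e^u$.
\end{enumerate}
Fix $\Omega_0$ satisfying (a), (b) and (c). It is non-empty by (c). Take as prior the average of the uniform distributions on $\Omega$ and on $\Omega_0$.

Consider the leaves of size at least $e^u$. If those with output at most $r/4$ cover $\delta|\Omega|/2$ matrices or more then, by (a), the error is at least $r/4$ on a fraction $\delta/4$ of $\Omega$. Otherwise, those with output above $r/4$ cover at least $\delta|\Omega|/2$ matrices. By (c) and (b), they contain at least $\delta|\Omega_0|/16$ members of $\Omega_0$, on which the error exceeds $r/4$. In both cases, the risk is at least $\frac12\cdot\frac\delta{16}\cdot\frac{r^2}{16}=\delta u/(2^{12}\beta)$.
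\end{proof}

Our family is made of small matchings taken from a dictionary of polynomial size. Each matching must have enough pairs to be recognized in a sample, and few enough to be missed by the algorithm. Let $n=\lfloor d/2\rfloor$, and let $s$ be an integer with $14\le s\le\frac12\ln d$. A \emph{pattern} is a set of $s$ pairs in $\{1,\dots,2s\}\times\{1,\dots,n\}$ with distinct first components and distinct second components. The second components are its \emph{targets}.

\begin{lemma}\label{le:dictionary}
There is a set $\mathcal D$ of $d^3$ patterns, any two of which share fewer than $s/2$ pairs, such that the following holds. For a set $R$ of at most $n/4$ targets and a set $F$ of at most $sn/4$ pairs, let $N(R,F)$ be the number of patterns of $\mathcal D$ with no target in $R$ and no pair in $F$. Then
\begin{equation}\label{eq:dictionary}
N(R,F)\ge d\qquad\text{and}\qquad N(R,F)\ge\tfrac14e^{-4|F|/n}N(R,\emptyset).
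\end{equation}
\end{lemma}

\begin{theorem}\label{th:lower}
Let $q\le d^2/140$ and $x=\max(1,qd^{-2}\ln d)$. There is a $1$-Lipschitz function $h$ such that every algorithm reading at most $q$ entries has mean square error at least $d\,e^{-300\sqrt x}$ on some correlation matrix. Consequently, for $\epsilon<e^{-150}$,
\[
Q(d,\epsilon)\ge\min\Big(\frac{d^2}{140},\ \frac{d^2\ln^2(1/\epsilon)}{150^2\ln d}\Big).
\]
\end{theorem}
\begin{proof}
Let $s=\lfloor\ln d/(2\sqrt x)\rfloor$ and $k=\lfloor n/(4s)\rfloor$. Since $1\le x\le\ln d$, the integer $s$ is at most $\frac12\ln d$ and goes to infinity with $d$. Also, $ksn\ge d^2/17$ and $k\ln d\ge d/5$. Among the $d$ coordinates, select $n$ targets and, disjointly from them, $2k$ blocks of $2s$ coordinates each. A \emph{piece} consists of a block and a pattern of $\mathcal D$. It matches $s$ coordinates of the block with $s$ targets. A \emph{configuration} $\omega$ is a set of $k$ pieces with distinct blocks and disjoint sets of targets. It uses $ks\le n/4$ targets, and configurations exist by~\eqref{eq:dictionary}. Let $V_\omega$ have entry $1$ on the diagonal and at the matched pairs, in both orders, and $0$ elsewhere. Under $N(0,V_\omega)$, matched coordinates are equal, and there is no other dependence. Let $\Omega$ be the family of these matrices.

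We first check~\eqref{eq:separated} with $\beta=d^{72/s}$. Let $X\sim N(0,V_\omega)$, and let $\omega'$ be a configuration with exactly $r$ pieces outside $\omega$. Then
\[
\dist(X,\im V_{\omega'})^2=\frac12\sum_{(i,j)\text{ matched in }\omega'}(X_i-X_j)^2.
\]
By Lemma~\ref{le:dictionary}, at least $rs/2$ pairs of $\omega'$ are not pairs of $\omega$. Each of them is linked by a pair of $\omega$ to at most two others. We can thus select at least $rs/6$ of them, no two of which are linked. The corresponding variables $(X_i-X_j)/\sqrt2$ are independent standard Gaussians. The term of $\omega'$ in~\eqref{eq:separated} is therefore at most $(1+2\beta)^{-rs/12}\le d^{-6r}$. There are at most $k^r(2kd^3)^r\le d^{5r}$ such configurations $\omega'$, and so the sum in~\eqref{eq:separated} is at most $2$.

Fix now a deterministic algorithm that reads at most $q$ entries. Say that a block is \emph{light} in a run if at most $2q/k$ pairs between this block and the targets are read. Note that $2q/k\le sn/4$. A piece of $\omega$ is \emph{hidden} if, in the run on $V_\omega$, its block is light and none of its pairs is read. Choose $\omega$ uniformly, remove a uniformly chosen piece, and condition on the set $\omega^-$ of remaining pieces. The block of the removed piece is uniform among the $k+1$ free blocks. Its pattern is independent of the block, and is uniform among the patterns that avoid the targets of $\omega^-$. In the run on $V_{\omega^-}$, at least half of the free blocks are light. If this run reads no pair of the removed piece, it coincides with the run on $V_\omega$. By~\eqref{eq:dictionary}, the removed piece is thus hidden with probability at least
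\[
\tfrac18e^{-8q/(kn)}\ge\tfrac18e^{-136qs/d^2}\ge2\delta,\qquad\text{where }\delta=\tfrac1{16}e^{-68\sqrt x}.
\]
It follows that at least $\delta|\Omega|$ configurations have $\delta k$ or more hidden pieces.

In such a configuration, go through the hidden pieces in turn. Replace the pattern of each one by any pattern that avoids the pairs read in its block and the targets of the other current pieces. By~\eqref{eq:dictionary}, there are at least $d$ choices each time, and no answer given to the algorithm changes. Hence the leaf of the configuration has size at least $e^u$, where $u=\delta k\ln d\ge\delta d/5$.

As $\delta=d^{-o(1)}$, Lemma~\ref{le:label} applies. Since $\ln\beta\le145\sqrt x$, every deterministic algorithm reading at most $q$ entries has risk at least
\[
\frac{\delta^2d}{5\cdot2^{12}\beta}\ge\frac{d\,e^{-281\sqrt x}}{5\cdot2^{20}}\ge d\,e^{-300\sqrt x}.
\]
The function $h$ and the prior do not depend on the algorithm, and so the bound extends to randomized algorithms. Finally, if $q=Q(d,\epsilon)\le d^2/140$ and $\epsilon<e^{-150}$, we get $\sqrt x\ge\ln(1/\epsilon)/150>1$, which gives the second claim.
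\end{proof}

\section{Tightness of the lower bound at a fixed accuracy}\label{se:tight}
We show that, if no single entry is informative about a sample, then the sample hardly moves the conditional mean of $V$.

\begin{lemma}\label{le:key}
Consider a prior on correlation matrices. Let $Y$ be a $t$-sample with $t\le1$, let $W=(Y,B)$, and let $\eta=\max_p\MI(W;V_p)$. Then
\[
\E\|\E(V\mid W)-\E(V)\|_*\le\frac{14\,d^2\eta}{\ln d}.
\]
\end{lemma}
\begin{proof}
Let $\Delta=V-\E(V)$. We first show that $\var(V_p)\le24\eta$. This is clear on the diagonal. For $p=(i,j)$ with $i\ne j$, let $g$ be the sign of $Y_iY_j$. By Sheppard's formula,
\[
\E(g\mid V)=\frac2\pi\arcsin\frac{V_p}{1+t}.
\]
This is an increasing function of $V_p$ with slope at least $1/\pi$, and so $\E(g\Delta_p)\ge\var(V_p)/\pi$. Lemma~\ref{le:DV} with $a=1/4$ gives
\[
\Big(\frac1{4\pi}-\frac{e^{1/2}-3/2}4\Big)\var(V_p)\le\eta,
\]
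and the coefficient on the left exceeds $1/24$.

Let $G$ be the matrix obtained from $\E(\Delta\mid W)$ by replacing each eigenvalue with its sign. Then $G$ is a function of $W$, with $|G_p|\le1$ and $\|G\|^2\le d$. Applying Lemma~\ref{le:DV} at each position with $a=\frac12\ln d$ yields
\[
\E\|\E(\Delta\mid W)\|_*=\sum_p\E(G_p\Delta_p)\le\frac2{\ln d}\Big(d^2\eta+\frac d4\cdot d\cdot24\eta\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:fixed}
Let $q$ be an integer with $x=qd^{-2}\ln d\ge1$. For every $1$-Lipschitz $h$, some algorithm reads at most $q$ entries and has mean square error at most
\[
18+\frac{174+84\ln(1+x)}x\,d
\]
on every correlation matrix. Consequently, $Q(d,\epsilon)=O(d^2\epsilon^{-2}\ln(1/\epsilon)/\ln d)$ for $\epsilon\le1/2$.
\end{theorem}
\begin{proof}
Fix a prior on correlation matrices, set $t=1/x$, and define $W$ as in Lemma~\ref{le:key}. Let $\F_j$ be the list of the first $j$ answers. At the next step, the algorithm reads an entry whose mutual information with $W$, under the conditional distribution given the observed value of $\F_j$, is largest. Denote this largest value by $\eta_j$. The rule uses only the joint distribution of $V$ and $W$, and $\F_j$ is a function of $V$. By the chain rule and~\eqref{eq:capacity},
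\[
\sum_{j=0}^{q-1}\E(\eta_j)=\MI(W;\F_q)\le\MI(W;V)\le\frac d2\ln(1+x)+d.
\]
Choose $j<q$ minimizing $\E(\eta_j)$, stop after $j$ steps, and return $m(\E(V\mid\F_j)+tI)$. Apply Lemma~\ref{le:plugin} with $U=\F_j$ and $U^+=(\F_j,B)$, and Lemma~\ref{le:key} conditionally on $\F_j$. The risk is at most
\[
3+\frac{3d}x+\frac{84\,d^2\,\E(\eta_j)}{\ln d}\le3+\frac{87+42\ln(1+x)}x\,d.
\]
Lemma~\ref{le:minimax} gives the first claim. The second one is trivial if $\epsilon^2\le1/\ln d$, since $Q(d,\epsilon)\le d^2$. Otherwise $18\le\epsilon^2d/2$, and we take for $x$ a large multiple of $\epsilon^{-2}\ln(1/\epsilon)$.
\end{proof}

\section{The high accuracy case}\label{se:high}
This section replaces the factor $\epsilon^{-2}$ by a power of $L=\ln(1/\epsilon)$. We assume that $\epsilon\le1/\ln d$ and $L^{12}\le\ln d$. Thus $1/\epsilon=d^{o(1)}$, and every fixed power of $L$ is $o(1/\epsilon)$ as $d$ goes to infinity. The algorithm computes a summary that nearly solves a rate-distortion problem. We show that such a summary can be approached at a geometric rate, and then that it determines $m(V)$ to the required accuracy.

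\subsection{Preprocessing}\label{sub:pre}
We begin with $k=\lceil\epsilon d\rceil$ Cholesky steps with uniformly random pivots (see \citet{CETW25} for this type of method). Let $R_0=V$, and let $R_{l+1}$ be obtained from $R_l$ by subtracting $vv^T/v_i$, where $i$ is uniform and $v$ is the $i$-th column of $R_l$. Nothing is subtracted if $v_i=0$. Then $0\le R_{l+1}\le R_l$ in the semi-definite order, and so $\|R_l\|$ is non-increasing. As $v_i\le1$, the trace decreases on average by at least $\|R_l\|^2/d$. Hence $\E\|R_k\|^2\le d^2/k\le d/\epsilon$, and $\|R_k\|^2\le d\epsilon^{-3}$ with probability at least $1-\epsilon^2$. If the final output is truncated to $[h(0)-\sqrt d,h(0)+\sqrt d]$, the complementary event adds at most $4\epsilon^2d$ to the risk.

The $k$ pivot columns contain $O(d^2/\ln d)$ entries and determine $V-R_k$. After they are read, an entry of $R_k$ costs one read. Furthermore, $m(V)$ is the expectation under $N(0,R_k)$ of the known $1$-Lipschitz function $y\mapsto\E(h(y+Z))$, where $Z\sim N(0,V-R_k)$. By conditioning on the pivot columns and on the event $\|R_k\|^2\le d\epsilon^{-3}$, it suffices to obtain risk $O(\epsilon^2d)$ for priors under which $\|V\|^2\le d\epsilon^{-3}$. We fix such a prior, and set
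\[
\delta=\epsilon^2d,\qquad\theta=\epsilon^5,\qquad M=5d\epsilon^{-13},\qquad\alpha=\frac{\theta^3d}{36M}=\frac{\epsilon^{28}}{180}.
\]

\subsection{Computing a good summary}
Write $V_p=\theta(k_p+\rho_p)$, where $k_p$ is the integer nearest to $V_p/\theta$. An \emph{item} is a pair $(p,k)$, where $p$ is a position and $k$ is a non-zero integer with $|k|\le3/(2\theta)$. There are at most $3/\theta$ items per position, and at most $d^3$ in all. Let $A=\{(p,k_p):k_p\ne0\}$. Then
\begin{equation}\label{eq:mass}
|A|+\|\rho\|^2\le5\|V\|^2/\theta^2\le M.
\end{equation}
For a summary $U$, let $T(U)$ be the set of items $a$ with $\Pr(a\in A\mid U)=1$. Given $\lambda\in[L^2,1/\epsilon]$, whose value will be chosen later, set
\[
D(U)=\E|A\setminus T(U)|+\E\|\rho-\E(\rho\mid U)\|^2,\qquad\cL(U)=\MI(U;V)+\lambda D(U).
\]
Let $\cL^*$ be the infimum of $\cL$ over all summaries. We say that $U$ is \emph{good} if $\cL(U)\le\cL^*+3\delta$. Informally, a good summary contains every part of $V$ that can be described at a cost below $\lambda$ per item. This is similar in spirit to the density-restoring partitions of \citet{GPW17}.

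\begin{lemma}\label{le:simulate}
Some algorithm reads $O(\lambda Ld^2/\ln d)$ entries and outputs a good summary.
\end{lemma}
\begin{proof}
Fix a summary $U$ with $\cL(U)\le\cL^*+\delta$. Comparison with a constant summary gives $\MI(U;V)\le\lambda M+\delta$. Consider the vectors $\Phi=(1_A,\rho)$ and $G=(1_{T(U)},\E(\rho\mid U))$, and let $\Phi_p$ and $G_p$ be their parts relative to position $p$. Then $\Phi_p$ is a function of $V_p$ and, by~\eqref{eq:mass}, $\|\Phi\|^2\le M$ and $\|G\|^2\le M$.

Let $\F_j$ be the list of answers after $j$ steps. At the next step, the algorithm reads two entries, chosen using the conditional distribution given $\F_j$. The first maximizes the mutual information between $V_p$ and $U$, with maximum $\eta_j$. The second maximizes the total variance of $\Phi_p$, with maximum $\sigma_j^2$. Set $\Gamma_j=\MI(U;V\mid\F_j)=\MI(U;V)-\MI(U;\F_j)$. By the chain rule, and by the orthogonality of the increments of the martingale $\E(\Phi\mid\F_j)$,
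\[
\E(\eta_j)\le\Gamma_j-\Gamma_{j+1},\qquad\sum_{j\ge0}\E(\sigma_j^2)\le M.
\]
Let $c_j=\E\langle G,\Phi-\E(\Phi\mid\F_j)\rangle$. As $T(U)$ has at most one item per position and $|\rho_p|\le1/2$, Lemma~\ref{le:DV} applies to $G_p$ and $\Phi_p-\E(\Phi_p\mid\F_j)$, conditionally on $\F_j$. Taking $a=\frac14\ln d$ and summing over $p$,
\begin{equation}\label{eq:cj}
c_j\le\frac4{\ln d}\Big(d^2(\Gamma_j-\Gamma_{j+1})+\sqrt d\,M\,\E(\sigma_j^2)\Big).
\end{equation}

Suppose that the algorithm stops after $j$ steps, and draws $U'$ from the conditional distribution of $U$ given $\F_j$. Let $T'$ and $\rho'$ be the values at $U'$ of the functions that map $U$ to $T(U)$ and to $\E(\rho\mid U)$. With at most $M$ further reads, the algorithm outputs $U''=(U',T'\setminus A)$. Since $(U',\F_j)$ and $(U,\F_j)$ have the same distribution, $\MI(U';V)=\MI(U;V)-\Gamma_j$ and $c_j=c'+c''$, where
\[
c'=\E|T'\setminus A|,\qquad c''=\E\langle\E(\rho\mid U)-\rho',\rho\rangle.
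\]
As $T(U'')\supseteq T'\cap A$ and $\rho'$ is a function of $U''$, we have $D(U'')\le D(U)+c'+2c''$. By~\eqref{eq:subset}, $H(T'\setminus A\mid U')\le\lambda c'+e^{-\lambda}M\le\lambda c'+\delta$. Hence
\[
\cL(U'')\le\cL(U)-\Gamma_j+2\lambda c_j+\delta,
\]
and so $U''$ is good if $2\lambda c_j\le\Gamma_j+\delta$.

Assume that this condition fails for all $j<q$, where $q\ge d^2/\ln d$. At least $q/2$ of these indices satisfy $\E(\sigma_j^2)\le2M/q$. For them, the last term of~\eqref{eq:cj} contributes at most $16\lambda M^2d^{-3/2}=d^{1/2+o(1)}\le\delta/2$ to $2\lambda c_j$, and so
\[
\Gamma_j-\Gamma_{j+1}\ge\frac{\ln d}{8\lambda d^2}\Big(\Gamma_j+\frac\delta2\Big).
\]
Since $(\Gamma_j)$ is non-negative and non-increasing, it follows that
\[
\frac\delta2\le\Big(\Gamma_0+\frac\delta2\Big)\exp\Big(-\frac{q\ln d}{16\lambda d^2}\Big).
\]
But $\Gamma_0/\delta=O(\epsilon^{-16})$, and so $q=O(\lambda Ld^2/\ln d)$. The condition therefore holds for some $j$ of this order, and the algorithm then reads at most $2j+M$ entries.
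\end{proof}

\subsection{A good summary determines the expectation}
We need to show that a sample adds almost nothing to a good summary. The difficulty is that different samples may reveal different items. The next lemma shows that anything revealed by $n$ samples with probability $\alpha$ is revealed by somewhat more samples with probability $1-\alpha$.

\begin{lemma}\label{le:amplify}
For $n\ge1$, there are an integer $n'=n+O(\sqrt n\ln^4(2n/\alpha))$ and a set $\cO$ of at most $2^{n'}$ linear maps from $(\mathbb R^d)^{n'}$ to $(\mathbb R^d)^n$ with the following property. Let $\gamma$ be a centered Gaussian distribution on $\mathbb R^d$, let $Y'\sim\gamma^{\otimes n'}$, and let $\mathcal E$ be a Borel set with $\gamma^{\otimes n}(\mathcal E)\ge\alpha$. With probability at least $1-\alpha$, some map of $\cO$ sends $Y'$ into $\mathcal E$.
\end{lemma}

For $n=0$, we set $n'=0$ and let $\cO$ consist of the trivial map.

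\begin{lemma}\label{le:closure}
Let $U$ be a summary, $n\ge0$ and $t>0$. Let $Y$ and $Y'$ consist of $n$ and $n'$ $t$-samples, respectively. There is a summary $U^+$, made of $U$ and a finite-valued function of $(U,V)$, such that
\begin{equation}\label{eq:closed}
\E\Big(\sum_{a\notin T(U^+)}\Pr(a\in A\mid U^+,Y)^2\Big)\le3\alpha M
\end{equation}
and, with $s=\E|T(U^+)\setminus T(U)|$,
\begin{equation}\label{eq:cheap}
H(U^+\mid U,Y')\le(n'+60L)s,\qquad H(U^+\mid U)\le4s\ln d.
\end{equation}
\end{lemma}
\begin{proof}
We enlarge the summary in rounds, starting from $W=U$. Let $\pi_a(y)=\Pr(a\in A\mid W,Y=y)$, as given by Bayes' formula. Thus $\sum_a\pi_a(y)\le M$ for every $y$. Set
\[
S=\{a\in A\setminus T(W):\ \Pr(\pi_a(Y)\ge\alpha\mid W,V)\ge\alpha\},
\]
which is a function of $(W,V)$. If $\E|S|\ge\alpha M$, replace $W$ by $(W,S)$ and repeat. Each such round increases $\E|T(W)|$ by at least $\E|S|$, and so the process ends. Let $U^+$ be the final $W$. The left-hand side of~\eqref{eq:closed} equals $\E(\sum_{a\in A\setminus T(W)}\pi_a(Y))$. The items of the final $S$ contribute less than $\alpha M$. Each of the others contributes at most $2\alpha$, conditionally on $(W,V)$. This proves~\eqref{eq:closed}.

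Consider a round in which $S$ is added, so that $\E|S|\ge\alpha M\ge1$. Let $\cN$ be the set of items $a$ such that $\pi_a(f(Y'))\ge\alpha$ for some $f\in\cO$. It is a function of $(W,Y')$, of size at most $2^{n'}M/\alpha$. By Lemma~\ref{le:amplify}, applied conditionally on $(W,V)$, we have $\E|S\setminus\cN|\le\alpha\E|S|$. Apply~\eqref{eq:subset} to $S\cap\cN$ with $z=\alpha^22^{-n'}$, and to $S\setminus\cN$, viewed as a subset of all items, with $z=d^{-3}$. This gives
\[
H(S\mid W,Y')\le\Big(n'+2\ln\frac1\alpha+3\alpha\ln d\Big)\E|S|+\alpha M+1\le(n'+60L)\,\E|S|.
\]
Similarly, $H(S)\le3\,\E|S|\ln d+1\le4\,\E|S|\ln d$. The sets added in successive rounds are disjoint subsets of $T(U^+)\setminus T(U)$, and so~\eqref{eq:cheap} follows from the chain rule.
\end{proof}

We call $U^+$ the \emph{$(n,t)$-closure} of $U$. Let $J=\lceil24L\rceil$ and, for $0\le j\le J$, let
\[
t_j=(2-j/J)\epsilon^2,\qquad n_j=(jb)^2.
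\]
Here $b$ is an integer of order $L^4$, large enough that Lemma~\ref{le:amplify} gives $n_j'\le n_{j+1}$ for $j<J$. We now choose $\lambda=12n_JL$, which is of order $L^{11}$.

\begin{lemma}\label{le:good}
If $U$ is good, the estimate $m(\E(V\mid U)+t_1I)$ has risk $O(\delta)$.
\end{lemma}
\begin{proof}
Let $U_0$ be the $(0,t_0)$-closure of $(U,B)$ and, for $1\le j\le J$, let $U_j$ be the $(n_j,t_j)$-closure of $U_{j-1}$. Let $Y_j$ consist of $n_j$ $t_j$-samples, and set
\[
T_j=T(U_j),\qquad s_j=\E|T_j\setminus T(U)|,\qquad K_j=H(U_j\mid U)=\MI(U_j;V\mid U).
\]
Both $s_j$ and $K_j$ are non-decreasing. Our goal is the recursion
\begin{equation}\label{eq:recursion}
K_j\le\tfrac12K_{j+1}+5\delta,\qquad1\le j<J.
\end{equation}

\emph{Consequences of goodness.} If a summary $W$ determines $U$, the inequality $\cL(U)\le\cL(W)+3\delta$ reads
\begin{equation}\label{eq:good}
\E|T(W)\setminus T(U)|+\E\|\E(\rho\mid W)-\E(\rho\mid U)\|^2\le\frac{\MI(W;V\mid U)+3\delta}\lambda.
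\end{equation}
In particular, $\lambda s_j\le K_j+3\delta$. By~\eqref{eq:cheap}, $K_0\le\ln d+60Ls_0\le\delta+(K_0+3\delta)/4$, and so $K_0\le3\delta$.

For $T\subseteq A$, let $[T]$ be the matrix with entry $\theta k$ at $p$ for each $(p,k)\in T$, and $0$ elsewhere. Set $\Sigma_j=[T_j]+\theta\,\E(\rho\mid U)$, and let $W$ be either $U_j$ or $(U_j,Y_j)$. Then
\[
\E(V\mid W)-\Sigma_j=\theta\big(\E(\rho\mid W)-\E(\rho\mid U)\big)+\Xi,\qquad\Xi_p=\sum_{k:(p,k)\notin T_j}\theta k\Pr((p,k)\in A\mid W).
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:closed}, together with Jensen's inequality if $W=U_j$, we have $\E\|\Xi\|^2\le(12/\theta)\,3\alpha M=\theta^2d$. By~\eqref{eq:capacity}, $\MI(W;V\mid U)\le K_j+2n_JLd$, and so the right-hand side of~\eqref{eq:good} is at most $K_j+d$. Hence
\begin{equation}\label{eq:approx}
\E\|\E(V\mid W)-\Sigma_j\|_*\le\theta\sqrt d\,\big(\sqrt{K_j+d}+\sqrt d\big)\le2\theta(K_j+d).
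\end{equation}

\emph{Proof of the recursion.} Fix $1\le j<J$, and set $n=n_{j+1}$ and $\zeta=2\theta(K_{j+1}+d)$. Obtain $Y'$ from $Y_{j+1}$ by adding independent Gaussian noise of variance $\tau=\epsilon^2/J$ to each coordinate, so that $Y'$ consists of $n$ $t_j$-samples. For $1\le i\le j$, we can produce $n_i'$ $t_i$-samples from $Y'$ by discarding samples and adding noise. Thus~\eqref{eq:cheap} gives $H(U_j\mid U_0,Y')\le(n+60L)s_j$, and so
\begin{equation}\label{eq:Kj}
K_j\le K_0+(n+60L)s_j+\MI(U_{j+1};Y'\mid U_0).
\end{equation}
Let $P=\E(V\mid U_0)+t_jI$ and $P'=\E(V\mid U_{j+1})+t_jI$. Given $U_0$ (resp.\ $U_{j+1}$), the vector $Y'$ is centered, and its covariance matrix is block diagonal with $n$ blocks equal to $P$ (resp.\ $P'$). The differential entropy of a distribution equals that of the Gaussian with the same mean and covariance, minus the relative entropy with respect to that Gaussian. Therefore
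\begin{equation}\label{eq:split}
\MI(U_{j+1};Y'\mid U_0)\le\frac n2\,\E(\ln\det P-\ln\det P')+\E(\chi),
\end{equation}
where $\chi$ is the relative entropy of the distribution of $Y'$ given $U_{j+1}$ with respect to $N(0,P')^{\otimes n}$.

By the joint convexity of relative entropy, adding Gaussian noise of variance $\tau$ to two distributions at Wasserstein distance $w$ leaves a relative entropy of at most $w^2/(2\tau)$. Applying Lemma~\ref{le:stein} to $Y_{j+1}$ in dimension $nd$, conditionally on $U_{j+1}$, and then~\eqref{eq:approx}, we obtain
\begin{equation}\label{eq:chi}
\E(\chi)\le\frac n\tau\,\E\|\E(V\mid U_{j+1},Y_{j+1})-\E(V\mid U_{j+1})\|_*\le\frac{2nJ\zeta}{\epsilon^2}.
\end{equation}
Next, by~\eqref{eq:approx}, $P'-P=[T_{j+1}\setminus T_0]+\Xi'$ with $\E\|\Xi'\|_*\le2\zeta$. Let $r\le|T_{j+1}\setminus T_0|$ be the number of non-zero rows of $[T_{j+1}\setminus T_0]$. Deleting these rows and the corresponding columns from $P$ and $P'$ leaves matrices $P_1$ and $P_1'$ with $\|P_1-P_1'\|_*\le\|\Xi'\|_*$. The diagonal entries of $P$ are at most $2$ and $P'\ge\epsilon^2I$. Taking Schur complements gives $\det P\le2^r\det P_1$ and $\det P'\ge\epsilon^{2r}\det P_1'$. By the concavity of $\ln\det$, we have $\ln\det P_1-\ln\det P_1'\le\|\Xi'\|_*/\epsilon^2$. Hence
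\begin{equation}\label{eq:logdet}
\E(\ln\det P-\ln\det P')\le s_{j+1}\ln(2/\epsilon^2)+2\zeta/\epsilon^2.
\end{equation}
Combining~\eqref{eq:Kj}--\eqref{eq:logdet},
\[
K_j\le3\delta+3n_JL\,s_{j+1}+2(2J+1)n_J\,\epsilon^3(K_{j+1}+d).
\]
The second term is at most $(K_{j+1}+3\delta)/4$ by the choice of $\lambda$. The third is at most $\epsilon^2K_{j+1}+\delta$, since $Jn_J=O(L^{11})$. This proves~\eqref{eq:recursion}.

\emph{Conclusion.} By~\eqref{eq:cheap}, $K_J\le\ln d+4M\ln d=O(\epsilon^{-16}\delta)$. As $2^{-J}\le\epsilon^{16}$, it follows from~\eqref{eq:recursion} that $K_1=O(\delta)$, and so $s_1=O(\delta)$. Let $\Sigma=[T(U)]+\theta\,\E(\rho\mid U)$. Then $\E\|\Sigma_1-\Sigma\|_*\le2s_1$ and, by~\eqref{eq:approx},
\[
\E\|\E(V\mid U_1,Y_1)-\Sigma\|_*=O(\delta).
\]
Since $\Sigma$ is a function of $U$, Jensen's inequality gives the same bound with $\E(V\mid U)$, or with $\E(V\mid U_1,Y)$, in place of $\E(V\mid U_1,Y_1)$, where $Y$ is the first sample in $Y_1$. Lemma~\ref{le:plugin} with $U^+=U_1$ completes the proof.
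\end{proof}

\begin{theorem}\label{th:high}
For $0<\epsilon\le1/\ln d$, we have $Q(d,\epsilon)=O(d^2\ln^{12}(1/\epsilon)/\ln d)$.
\end{theorem}
\begin{proof}
If $L^{12}>\ln d$, read the whole matrix. Otherwise, Subsection~\ref{sub:pre} and Lemmas~\ref{le:simulate} and~\ref{le:good} give, for every prior on correlation matrices, an algorithm that reads $O(L^{12}d^2/\ln d)$ entries and has risk $O(\epsilon^2d)$. By Lemma~\ref{le:minimax}, the same order of mean square error can be achieved on every correlation matrix. We conclude by dividing $\epsilon$ by a suitable constant.
\end{proof}

As $Q(d,\epsilon)$ is non-increasing in $\epsilon$, Theorems~\ref{th:lower}, \ref{th:fixed} and~\ref{th:high} imply~\eqref{eq:main}.

\section{Examples}\label{se:examples}
\subsection{Standardized errors}
\citet{K19} also measures the error relative to the standard deviation of $h(X)$. His method reaches any fixed standardized error with $O(d^2)$ reads when $\var(h(X))$ is of order $d$ times the squared Lipschitz constant. Our lower bound persists under this condition. In Theorem~\ref{th:lower}, append to $X$ a further $d$ coordinates, all equal to one independent standard Gaussian variable, and add to $h$ their sum divided by $\sqrt d$. The new function is $\sqrt2$-Lipschitz, its expectation is unchanged, and its variance lies in $[d,2d]$. A small enough fixed standardized error therefore requires $\Omega(d^2/\ln d)$ reads. Note that the function $h$ is not explicit, and we do not claim that it can be evaluated quickly. The bound holds with its evaluations free of charge.

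\subsection{Methods that read columns}
\begin{proposition}
There is a $1$-Lipschitz function $h$ such that every algorithm whose reads lie in at most $d/5$ adaptively chosen columns has mean square error $\Omega(d)$ on some correlation matrix.
\end{proposition}
\begin{proof}
Split the coordinates into $n=\lfloor d/2\rfloor$ fixed pairs, with one coordinate left over if $d$ is odd. Let $\Omega$ consist of the $2^n$ matrices with correlation $\pm1$ within each pair and $0$ elsewhere. If $V$ and $V'$ differ in $r$ signs and $X\sim N(0,V)$, then $\dist(X,\im V')^2/2$ is chi-squared with $r$ degrees of freedom. For $\beta=144$, the sum in~\eqref{eq:separated} is thus $(1+(1+4\beta)^{-1/2})^n\le e^{n/24}$. A column reveals at most one sign, and so every leaf has size at least $2^{n/2}$. Apply Lemma~\ref{le:label} with $u=(n/2)\ln2$ and $\delta=1$.
\end{proof}

\subsection{Simulating the vector}
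The usual hidden matching argument shows that simulation needs more entries than estimation.

\begin{proposition}
Suppose that an algorithm reads at most $d^2/16$ entries and outputs a vector $\hat X$. For some correlation matrix $V$, the distribution of $\hat X$ is at quadratic Wasserstein distance $\Omega(\sqrt d)$ from $N(0,V)$.
\end{proposition}
\begin{proof}
Choose uniformly a sequence of $k=\lfloor d/4\rfloor$ disjoint pairs of coordinates, and give them independent uniform correlations $\pm1$. The other correlations are $0$. Consider one pair $\{i,j\}$, with sign $w$. Given the other pairs, their signs and the random numbers of the algorithm, it is uniform among at least $d^2/8$ pairs. With probability at least $1/2$, it is thus not read in the run on the matrix from which it is removed, and $\hat X$ is then the same for both values of $w$. Hence $w\hat X_i\hat X_j\le0$ with probability at least $1/4$. For each $V$, couple $\hat X$ arbitrarily with $X\sim N(0,V)$. As $X_j=wX_i$, on the preceding event we have $(X_i-\hat X_i)^2+(X_j-\hat X_j)^2\ge X_i^2$. Since $\Pr(|X_i|\le1/8)\le1/10$, the pair contributes at least $1/500$ to $\E\|X-\hat X\|^2$. Sum over the $k$ pairs.
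\end{proof}

\section{Conclusion}
At any sufficiently small fixed accuracy, estimating a Lipschitz function's expectation under a $d$-dimensional Gaussian distribution takes $\Theta(d^2/\ln d)$ correlations in the worst case. The number of reads made by Kahal\'e's estimator is thus within a logarithmic factor of the best possible. That factor can be gained by reading single entries, when computation is free. For $\epsilon\le1/\ln d$, and until the cap at $d^2$ is reached, the cost of accuracy lies between $\ln^2(1/\epsilon)$ and $\ln^{12}(1/\epsilon)$. We have not determined the exact exponent, which we expect to be $2$. We also do not know for which functions $h$ the logarithm can be saved in running time.

\appendix
\section{Proof of Lemma~\ref{le:stein}}
Let $Z\sim N(0,\Sigma)$ be independent of $(V,Y)$. By Kantorovich duality, $\W(\nu,N(0,\Sigma))^2/4$ is the supremum of $\E(\phi(Y))-\E(\psi(Z))$ over bounded continuous functions $\psi$, where $\phi(y)=\inf_z(\psi(z)+\|y-z\|^2/4)$. Following \citet{LL86}, set
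\[
f(x)=\sup_y\big(\phi(y)-\|x-y\|^2/2\big).
\]
Then $\phi\le f\le\psi$, and so it suffices to show that $\E(f(Y))-\E(f(Z))\le\frac12\E\|\E(V\mid Y)-\Sigma\|_*$. The function $f(x)+\|x\|^2/2$ is convex, as a supremum of affine functions. The function
\[
f(x)-\|x\|^2/2=\sup_y\big(\phi(y)-\|y\|^2/4-\|y-2x\|^2/4\big)
\]
is concave, because $\phi(y)-\|y\|^2/4$ is concave and so the expression in parentheses is jointly concave in $(x,y)$. After mollification, we can thus assume that $f$ is smooth and that its Hessian has operator norm at most $1$. Gaussian integration by parts, conditionally on $V$, gives
\[
\E(f(Y))-\E(f(Z))=\frac12\int_0^1\E\big\langle V-\Sigma,\nabla^2f(\sqrt sY+\sqrt{1-s}Z)\big\rangle\,ds.
\]
The Hessian is a function of $(Y,Z)$, and so $V$ can be replaced by $\E(V\mid Y)$. The duality between the operator and nuclear norms gives the result.\qed

\section{Proof of Lemma~\ref{le:minimax}}
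For a correlation matrix $V$, let $V^\circ$ have unit diagonal, and off-diagonal entries $(1-1/d)V_p$ rounded to the nearest multiple of $d^{-2}$. Then $V^\circ$ differs from $(1-1/d)V+I/d$ by a symmetric matrix of operator norm at most $1/(2d)$. Hence $V^\circ$ is a correlation matrix and $\|V-V^\circ\|_*\le5/2$. By Lemma~\ref{le:stein}, $(m(V)-m(V^\circ))^2\le5$.

The matrices $V^\circ$ form a finite set $\mathcal V$. Each deterministic algorithm reading at most $q$ entries has a vector of squared errors in $\mathbb R^{\mathcal V}$. If the convex hull of these vectors did not meet $(-\infty,r+1)^{\mathcal V}$, a separating hyperplane would give a prior under which every such algorithm has risk at least $r+1$, contrary to the assumption. Some finite mixture of deterministic algorithms therefore has mean square error at most $r+1$ throughout $\mathcal V$. We run it on $V^\circ$, each entry of which costs one read of $V$. The mean square error is at most $2(r+1)+10$.\qed

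\section{Proof of Lemma~\ref{le:dictionary}}
Draw $d^3$ patterns independently and uniformly. A uniform pattern contains $l$ prescribed pairs with probability at most $(n-s)^{-l}$. Two patterns thus share $s/2$ or more pairs with probability at most $2^s(n-s)^{-s/2}\le(12/d)^7$. With probability $1-o(1)$, this happens for no two of the patterns drawn, and in particular they are distinct.

Fix $R$ and $F$. A uniform pattern can be generated one pair at a time. Each new target lies outside $R$ with probability at least $(3n/4-s)/n\ge1/2$, and so the pattern avoids $R$ with probability at least $2^{-s}$. A uniform pattern among those that avoid $R$ can be generated in the same way, each new pair being uniform among at least $sn/2$ possibilities. It thus avoids $F$ with probability at least
\[
\Big(1-\frac{2|F|}{sn}\Big)^s\ge\max\big(2^{-s},e^{-4|F|/n}\big).
\]
Hence $\E(N(R,F))\ge d^34^{-s}\ge d^2$ and $\E(N(R,F))\ge e^{-4|F|/n}\E(N(R,\emptyset))$. By the Chernoff bound, $N(R,F)$ is within a factor $2$ of its mean, except with probability at most $2e^{-d^2/8}$. There are at most $2^{n+2sn}=e^{O(d\ln d)}$ pairs $(R,F)$, and so~\eqref{eq:dictionary} holds for all of them with probability $1-o(1)$.\qed

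\section{Proof of Lemma~\ref{le:amplify}}
Set $\alpha'=\alpha^2/(16n)$, $\ell=\ln(1/\alpha')$ and $b=\lceil\ell^2\rceil$. We first show how to hit a set $\mathcal S\subseteq\mathbb R^d$ with $\pi=\gamma(\mathcal S)\ge\alpha'$. From a batch $Z_1,\dots,Z_b$ of independent vectors with distribution $\gamma$, form the $2^b$ \emph{candidates} $b^{-1/2}\sum_iw_iZ_i$, where $w\in\{-1,1\}^b$. Each has distribution $\gamma$, and the candidates of $w$ and $w'$ have correlation $r=\langle w,w'\rangle/b$. By Gaussian hypercontractivity \citep[Chapter~11]{O14}, both lie in $\mathcal S$ with probability at most $\pi^{2/(1+|r|)}\le\pi^2e^{2\ell|r|}$. The average of $e^{2\ell|r|}$ over $w$ and $w'$ is at most $2e^{2\ell^2/b}\le2e^2<15$. By the second moment method, some candidate lies in $\mathcal S$ with probability at least $1/15$. A \emph{pool} of $\lceil15\ell\rceil$ independent batches therefore has a candidate in $\mathcal S$ with probability at least $1-\alpha'$.

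We now steer $n$ samples into $\mathcal E$ by replacing a few of them with candidates. The procedure is a variant of the online tampering of \citet{EMM20}, and the potential is modelled on the induction of \citet{T95}. Split $Y'$ into $n$ vectors $Y_1,\dots,Y_n$ and $\lfloor\sqrt n\ln(4/\alpha^2)\rfloor+1$ pools. This defines $n'$. We construct $y_1,\dots,y_n$ in turn. Let $F_i$ be the probability that $(y_1,\dots,y_i)$, completed by independent draws from $\gamma$, lies in $\mathcal E$. Let $N_i$ be the number of replacements in the first $i$ steps, and set
\[
\kappa=n^{-1/2},\qquad\Psi_i=e^{\kappa N_i}/F_i.
\]
Thus $\Psi_0\le1/\alpha$. We abort, and freeze $\Psi$, as soon as $\Psi_i>4/\alpha^2$. This rule ensures that we never run out of pools.

If step $i$ is reached, then $F_{i-1}\ge\alpha^2/4=4n\alpha'$. Let $\phi(y)$ be the value that $F_i$ takes if $y_i=y$, and let $z$ be the largest number with $\gamma(\phi\ge z)\ge\alpha'$. Expectations in this paragraph are conditional on the past. Since $\gamma(\phi>z)\le\alpha'$ and $\phi\le1$,
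\begin{equation}\label{eq:quantile}
\E(\min(\phi(Y_i),z))\ge F_{i-1}-\alpha'\ge\Big(1-\frac1{4n}\Big)F_{i-1},
\end{equation}
and so $z>0$. If $\phi(Y_i)\ge e^{-\kappa}z$, set $y_i=Y_i$. Otherwise, open a new pool and let $y_i$ be its first candidate with $\phi(y_i)\ge z$. If there is none, abort and freeze $\Psi$ at $0$. Let $g$ be the point of $[e^{-\kappa},1]$ nearest to $\phi(Y_i)/z$. In all cases, $\Psi_i\le e^{\kappa N_{i-1}}/(zg)$. The Kantorovich inequality gives $\E(g)\E(1/g)\le\cosh^2(\kappa/2)\le e^{\kappa^2/4}$, and $z\,\E(g)$ is at least the left-hand side of~\eqref{eq:quantile}. Hence
\[
\E(\Psi_i)\le e^{1/(4n)}\Big(1-\frac1{4n}\Big)^{-1}\Psi_{i-1}.
\]

It follows that the final value of $\Psi$ has expectation at most $\frac43e^{1/4}/\alpha\le2/\alpha$, and so it exceeds $4/\alpha^2$ with probability at most $\alpha/2$. Some pool fails with probability at most $n\alpha'\le\alpha/2$. If neither happens, then $F_n>0$, which means that $(y_1,\dots,y_n)\in\mathcal E$. This tuple is the image of $Y'$ under a linear map, which is specified by the set of replaced indices and by one candidate in each pool. A pool of $l$ vectors has at most $2^l$ candidates, and so there are at most $2^{n'}$ such maps.\qed

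\end{document}
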